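# Construction and Rigidity of Dispersion Models with a Prescribed Mean–Variance Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential dispersion models (EDMs) have mean $\mu$ and variance $V(\mu)/\lambda$, but they exist only for special functions $V$. We show that non-standard dispersion models remove this restriction. For every smooth positive $V$ on an unbounded open interval there is a dispersion model, with a smooth regular unit deviance and smooth positive densities, whose mean is exactly $\mu$ and whose variance is exactly $V(\mu)/\lambda$ for all $\lambda>0$. On a bounded open interval the same holds for all $\lambda\geq\lambda_1$, provided that distributions on the interval with these two moments exist at $\lambda_1$. In particular, the gap $0<p<1$ in the Tweedie scale $V(\mu)=\mu^p$ can be filled.

Smoothness cannot in general be replaced by analyticity. The models constructed have negligible tails as $\lambda\to\infty$, and under this condition the mean–variance relation determines the Taylor series of the deviance on the diagonal, so that an analytic deviance forces an EDM. Finally, if $V$, $1/V$ and all derivatives of $V$ are bounded on $\mathbb R$, and only large $\lambda$ are considered, the deviance can be taken uniformly close to the quasi-deviance.

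## 1 Introduction

Generalised linear models rest on two properties of exponential dispersion models (EDMs). The first is that the density has the form $a(y;\lambda)\exp\{-\lambda d(y;\mu)\}$. Maximum likelihood estimation of the regression parameters then amounts to minimising a deviance, whatever the value of $\lambda$. This property defines the dispersion models (DMs) of Jørgensen (1997). The second is the relation

$$
E_{\mu\lambda}(Y)=\mu,\qquad \operatorname{Var}_{\mu\lambda}(Y)=V(\mu)/\lambda . \tag{1}
$$

Few functions $V$ belong to an EDM. They must be analytic, and substantial classification theorems are needed even for polynomials of low degree (Morris, 1982; Letac and Mora, 1990). The powers $V(\mu)=\mu^p$ with $0<p<1$ are excluded (Bar-Lev and Enis, 1986; Jørgensen, 1987).

Each of the usual remedies gives something up. Quasi-likelihood (Wedderburn, 1974) does not specify a distribution. Extended quasi-likelihood (Nelder and Pregibon, 1987) and double exponential families (Efron, 1986) have the two properties only approximately. The normal family with variance $V(\mu)/\lambda$ satisfies (1), but its normalising factor depends on $\mu$.

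Jørgensen (1997, p. 8) drew attention to the lack of examples of DMs that are neither exponential nor proper (PDMs). These non-standard dispersion models (NSDMs) were taken up by Cordeiro, Labouriau and Botter (2021) and by Labouriau (2020). The latter paper modifies deviances away from the diagonal, and adds to the normalising function oscillations that integrate to zero against the kernel. Its explicit NSDMs have deviances of location type and differ from a PDM at one value of the index. This leaves open whether NSDMs can supply the models that the theory of generalised linear models lacks.

Here we show that they can. Every smooth positive $V$ is realised exactly by a smooth regular DM, subject only to the elementary bound on the variance when the interval is bounded (Theorem 3). Under a tail condition satisfied by these models and by all EDMs, relation (1) forces the deviance to agree with the quasi-deviance to infinite order on the diagonal. Under that condition, therefore, only EDMs have analytic deviances and satisfy (1) (Theorem 2). For variance functions of bounded type on $\mathbb R$ and large indices, an arbitrarily small correction of the quasi-deviance suffices (Theorem 7). The two constructions develop the two devices of Labouriau (2020) just mentioned.

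Section 2 fixes the notation. Subsection 3.1 solves the problem approximately, and Subsection 3.2 proves the rigidity theorem. Subsections 3.3 and 3.4 contain the constructions. Examples and limitations are discussed in Section 4.

## 2 A Short Review on Dispersion Models and Variance Functions

Let $\Omega=(\alpha,\beta)$ be an open interval, possibly unbounded, and let $\mathcal Y$ be an interval with interior $\Omega$. Throughout, $t=y-\mu$, and *smooth* means infinitely differentiable. A *unit deviance* is a continuous function $d:\mathcal Y\times\Omega\to[0,\infty)$ that vanishes exactly when $y=\mu$. We call it smooth or analytic if it is so on $\Omega^2$, and *regular* if moreover $\partial_\mu^2d(\mu;\mu)>0$. A *dispersion model* is a family of probability measures

$$
P_{\mu\lambda}(dy)=e^{-\lambda d(y;\mu)}\,\nu_\lambda(dy),\qquad \mu\in\Omega,\ \lambda\in\Lambda,
$$

where $\Lambda\subseteq(0,\infty)$ is unbounded. In our constructions $\mathcal Y=\Omega$ and $\nu_\lambda(dy)=a(y;\lambda)\,dy$, and $a$ is the *normalising function*. Such a model is *proper* if $a$ is the product of a function of $y$ and a function of $\lambda$. A DM is *exponential* if $d(y;\mu)=yf(\mu)+g(\mu)+h(y)$.

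A DM has *exact variance function* $V$ if (1) holds on $\Omega\times\Lambda$. The parameters are then identifiable. The *quasi-deviance* of a smooth positive function $V$ is

$$
q(y;\mu)=\int_\mu^y\frac{y-x}{V(x)}\,dx,\qquad\text{so that}\qquad \partial_\mu q=-\frac{t}{V(\mu)} .
$$

It is the only smooth deviance of exponential form with $\partial^2_\mu d(\mu;\mu)=1/V(\mu)$. Indeed, for such a deviance $\partial_\mu d$ is affine in $y$ and vanishes on the diagonal.

We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-m})$ for every $m$ as $\lambda\to\infty$. A DM is *concentrated* if, for every compact $I\subset\Omega$ and every $\eta>0$,

$$
\sup_{\mu\in I}E_{\mu\lambda}\big[(1+Y^2)\,\mathbf 1\{|Y-\mu|>\eta\}\big]=O(\lambda^{-\infty}).
$$

EDMs are concentrated, by Chernoff's bound. A smooth function on $\Omega^2$ is *flat* if it vanishes on the diagonal together with all its derivatives. We say that $V$ is of *bounded type* if $\Omega=\mathbb R$ and $V$, $1/V$ and all derivatives of $V$ are bounded.

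We shall use the following *interpolation principle*. If $F_\lambda=O(\lambda^{-\infty})$ uniformly on an interval, and $F_\lambda''$ is bounded there by a power of $\lambda$, then $F_\lambda'=O(\lambda^{-\infty})$. This follows from $\|F'\|_\infty\leq 2\|F\|_\infty/h+h\|F''\|_\infty$ with $h=\lambda^{-m}$.

## 3 The Problem of Prescribing the Variance Function

Put $\mathbf v(y)=(1,y,y^2)$ and $\mathbf m(\mu,\lambda)=(1,\mu,\mu^2+V(\mu)/\lambda)$. Given $V$, we look for a pair $(d,a)$ such that

$$
T[d,a](\mu,\lambda):=\int_\Omega \mathbf v(y)\,a(y;\lambda)\,e^{-\lambda d(y;\mu)}\,dy=\mathbf m(\mu,\lambda). \tag{2}
$$

These are three integral equations of the first kind. The function $a$ may not depend on $\mu$, and $d$ may not depend on $\lambda$.

We write $T^\circ$ when $\mathbf v(y)$ is replaced by $(1,t,t^2)$, so that (2) reads $T^\circ[d,a]=(1,0,V/\lambda)$. Let

$$
U=\big\{(y,\mu)\in\Omega^2:\ |t|\leq\min\big(1,\tfrac12\operatorname{dist}(\mu,\partial\Omega)\big)\big\}.
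$$

If one coordinate of a point of $U$ stays in a compact subset of $\Omega$, so does the other. A subscript $U$ on $T$ or $T^\circ$ restricts the integration to $U_\mu=\{y:(y,\mu)\in U\}$.

We also fix a smooth even function $\rho$, non-decreasing on $[0,\infty)$, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$.

### 3.1 An Approximate Normalising Function

The saddlepoint series of Daniels (1954) makes sense even when no EDM exists.

**Lemma 1.** *Let $V$ be smooth and positive. There is a smooth function $\tilde a$ on $\Omega\times(0,\infty)$ such that, uniformly on compact subsets of $\Omega$,*

$$
\tilde a(y;\lambda)=\sqrt{\frac{\lambda}{2\pi V(y)}}\Big\{1+\frac{A_1(y)}{\lambda}+O(\lambda^{-2})\Big\},\qquad A_1=\frac{V''}{8}-\frac{V'^2}{12V}, \tag{3}
$$

$$
T_U^\circ[q,\tilde a]=(1,0,V/\lambda)+O(\lambda^{-\infty}). \tag{4}
$$

*If $V$ is of bounded type, these relations are uniform on $\mathbb R$, (4) holds also for $T^\circ$, and $|\partial_y^m\tilde a|\leq C_m\sqrt\lambda$ for $\lambda\geq1$.*

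*Proof.* For smooth $A$, Laplace's method gives

$$
\sqrt{\lambda/2\pi}\int_{U_\mu}V(y)^{-1/2}A(y)e^{-\lambda q}\,dy\sim\sum_{k\geq0}\lambda^{-k}(\mathcal L_kA)(\mu).
$$

The $\mathcal L_k$ are differential operators whose coefficients are polynomials in $V^{\pm1/2}$ and the derivatives of $V$. The operator $\mathcal L_0$ is the identity, and $\mathcal L_11=V'^2/(12V)-V''/8$. Put $A_0=1$ and $A_n=-\sum_{k=1}^n\mathcal L_kA_{n-k}$. As in Borel's lemma, define

$$
\tilde a=\sqrt{\lambda/(2\pi V)}\,\sum_{n\geq0}A_n\lambda^{-n}\rho(\lambda/\ell_n),
$$

with $\ell_n\to\infty$ sufficiently fast. This gives (3) and the first component of (4).

Let $M_j(\mu)$ be the integral of $t^j\tilde ae^{-\lambda q}$ over a fixed compact interval having $\mu$ in its interior. The change of range causes an exponentially small error. We have $M_0'=\lambda M_1/V$ and $M_1'=\lambda M_2/V-M_0$, so two applications of the interpolation principle give the other components.

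If $V$ is of bounded type, each $A_n$ is bounded with all its derivatives and $q\geq ct^2$. All the estimates are then uniform, and we may integrate over $\mathbb R$. $\square$

### 3.2 Rigidity of the Unit Deviance

Wedderburn (1974) showed that a quasi-likelihood is a true likelihood only in an exponential family. In the next result no relation between $d$ and $q$ is assumed, and the measures $\nu_\lambda$ are arbitrary.

**Theorem 2.** *Suppose that a concentrated DM with a smooth regular unit deviance $d$ has exact variance function $V$. Then $V(\mu)=1/\partial^2_\mu d(\mu;\mu)$ and $d-q$ is flat. If $d$ is analytic, then $d=q$ and the model is an EDM.*

*Proof.* Fix $\mu_0$ in the interior of a compact interval $J\subset\Omega$, and put $v=1/\partial_\mu^2d(\mu_0;\mu_0)$. On $J^2$ we have $ct^2\leq d\leq Ct^2$. Since $P_{x\lambda}$ has mass one,

$$
\nu_\lambda\big(J\cap[x-\lambda^{-1/2},x+\lambda^{-1/2}]\big)\leq e^{C},\qquad x\in J .
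$$

Hence the images of $\nu_\lambda|_J$ under $u=\sqrt\lambda(y-\mu_0)$ give uniformly bounded mass to intervals of unit length.

At $\mu=\mu_0+s/\sqrt\lambda$, the kernel $e^{-\lambda d}$ is bounded by $e^{-c(u-s)^2}$ and converges locally uniformly to $e^{-(u-s)^2/(2v)}$. By concentration, every vague limit $\nu$ of the image measures satisfies

$$
\int e^{-(u-s)^2/(2v)}\,\nu(du)=1,\qquad s\in\mathbb R .
$$

Uniqueness of Laplace transforms gives $\nu(du)=(2\pi v)^{-1/2}du$. Write $E_J$ for integration over $J$ with respect to $P_{\mu\lambda}$. The same domination shows that, at $\mu=\mu_0$,

$$
\lambda^{j/2}E_J(t^j)\to E(Z^j),\qquad E_J|t|^j=O(\lambda^{-j/2}),\qquad Z\sim N(0,v). \tag{5}
$$

Taking $j=2$ gives $v=V(\mu_0)$. Thus $V$ is smooth, and $f=d-q=O(|t|^3)$.

Let $M_j(\mu)=E_J(t^j)$. Near $\mu_0$ we have $(M_0,M_1,M_2)=(1,0,V/\lambda)+O(\lambda^{-\infty})$ and $M_j''=O(\lambda^2)$. By interpolation, $M_0'$ and $M_1'$ are $O(\lambda^{-\infty})$. On the other hand,

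$$
M_0'=\frac{\lambda M_1}{V}-\lambda E_J(\partial_\mu f),\qquad M_1'=\frac{\lambda M_2}{V}-M_0-\lambda E_J(t\,\partial_\mu f).
$$

Therefore both $E_J(\partial_\mu f)$ and $E_J(t\,\partial_\mu f)$ are $O(\lambda^{-\infty})$.

Suppose that $f$ is not flat. Let $n\geq3$ be the least integer for which $c_n(\mu)=\partial_y^nf(\mu;\mu)/n!$ is not identically zero, and take $\mu_0$ with $c_n(\mu_0)\neq0$. Then

$$
\partial_\mu f=-nc_n(\mu)t^{n-1}+O(|t|^n).
$$

By (5), $E_J(\partial_\mu f)$ has exact order $\lambda^{-(n-1)/2}$ if $n$ is odd, and $E_J(t\,\partial_\mu f)$ has exact order $\lambda^{-n/2}$ if $n$ is even. This is a contradiction.

Finally, if $d$ is analytic, so are $V$ and $q$, and the flat function $f$ vanishes identically. $\square$

### 3.3 Construction of Models with an Arbitrary Smooth Variance Function

Theorem 2 leaves only flat perturbations of $q$ at our disposal. Our main result is that they suffice.

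**Theorem 3.** *Let $V$ be smooth and positive on $\Omega$. If $\Omega$ is unbounded, let $\Lambda=(0,\infty)$. If $\Omega$ is bounded, let $\Lambda=[\lambda_1,\infty)$, and assume that*

$$
V(\mu)<\lambda_1(\mu-\alpha)(\beta-\mu)\quad\text{for all }\mu\in\Omega. \tag{6}
$$

*Then there is a concentrated DM on $\Omega$, with index set $\Lambda$, a smooth regular unit deviance $d$ and a smooth positive normalising function $a$, whose exact variance function is $V$. Moreover, $d-q$ is flat, $d>q$ off the diagonal, and $a-\tilde a=O(\lambda^{-\infty})$ uniformly on compact subsets of $\Omega$.*

Condition (6) is necessary, because $E\{(Y-\alpha)(\beta-Y)\}>0$ for every distribution on $\Omega$.

The idea of the proof is to leave a small remainder in (2), and to supply it by successive corrections located ever closer to the ends of $\Omega$. Such corrections are locally finite, so they preserve smoothness. However, mass placed far from $\mu$ carries a large second moment. We must therefore first create a deficit of variance near the diagonal.

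**Moment cones.** Put $X=\Omega\times\Lambda$. Let $\gamma(\mu)=V(\mu)/\{(\mu-\alpha)(\beta-\mu)\}$, with $\gamma=0$ if $\Omega$ is unbounded. Let $I_0=\emptyset$, and let $I_n=[\alpha_n,\beta_n]$, $n\geq1$, be compact intervals exhausting $\Omega$. Choose them so that, if one coordinate of a point of $U$ lies in $I_n$, the other lies in the interior of $I_{n+1}$.

Let $\mathcal C_n$ be the interior of the convex cone generated by $\{\mathbf v(y):y\in\Omega\setminus I_n\}$, and put

$$
\Delta_n(\mathbf r)=\operatorname{dist}(\mathbf r,\mathbb R^3\setminus\mathcal C_n).
$$

The function $\Delta_n$ is positively homogeneous, 1-Lipschitz and non-increasing in $n$. It does not decrease when an element of $\overline{\mathcal C_n}$ is added to $\mathbf r$. For $\mu\in\Omega$ and $v>0$,

$$
(\mu-\alpha_n)(\beta_n-\mu)<v<(\mu-\alpha)(\beta-\mu)\quad\Longrightarrow\quad(1,\mu,\mu^2+v)\in\mathcal C_n, \tag{7}
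$$

where the first inequality is omitted if $n=0$. Indeed, the variances of the finitely supported laws on $\Omega\setminus I_n$ with mean $\mu$ form an interval. Laws on at most two points approach both the upper bound and the positive part of the lower bound. Since the conditions in (7) are open, the vector is interior to the cone.

**Lemma 4.** *There are smooth functions $d_*$ and $a_*$, and numbers $1\leq L_1<L_2<\cdots$ tending to infinity, with the following properties, where $\mathbf r_*=\mathbf m-T_U[d_*,a_*]$.*

1. *$d_*-q$ is flat, and positive off the diagonal.*
2. *$a_*-\tilde a$ and $\mathbf r_*$ are $O(\lambda^{-\infty})$, uniformly on compact subsets of $\Omega$.*
3. *For $\lambda\geq L_n$, we have $a_*>0$ on $I_{n+1}$ and $\Delta_n(\mathbf r_*)\geq e^{-\sqrt\lambda}$ on $I_n$.*

*Proof.* Choose $\omega(\lambda)=O(\lambda^{-\infty})$, with $\omega\geq e^{-\sqrt\lambda}$, such that the error in (4) is $O(\omega)$ on each $I_n$. It suffices to add to $e^{-\sqrt\lambda}$ the maximal errors on the $I_n$ with sufficiently small weights. Define

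$$
\phi(z)=\sum_{n\geq1}c_nz^{2n}\rho(z/z_n).
$$

First choose $c_n>0$ so that the $n$th term has norm at most $2^{-n}$ in $C^n[-n,n]$, whatever $z_n\in(0,1]$. Then choose $z_n\downarrow0$ so that $z^{-2}\omega(z^{-2})\leq c_{n+1}z^{2n+2}$ for $0<z\leq z_n$.

The function $\phi$ is smooth, even, positive and increasing on $(0,\infty)$, and vanishes to infinite order at $0$. Moreover,

$$
\phi(\lambda^{-1/2})\geq\lambda\omega(\lambda)\ \text{ for large }\lambda,\qquad \phi(2z)/\phi(z)\to\infty\ \text{ as }z\to0 .
$$

The last assertion holds because only terms with large $n$ are non-zero at small $z$.

Put

$$
S_i(\lambda)=\sqrt{\lambda/2\pi}\int_{\mathbb R}|z|^i\,(1-e^{-\lambda\phi(z)})\,e^{-\lambda z^2/2}\,dz .
$$

Each $S_i$ is $O(\lambda^{-\infty})$. We claim that, as $\lambda\to\infty$,

$$
S_2\geq c\lambda\omega,\qquad S_3=o(S_2),\qquad S_0=o(\lambda S_2). \tag{8}
$$

For fixed $B>0$, integration over $B\leq\sqrt\lambda z\leq B+1$ gives $S_2\geq c_B\,\phi(B/\sqrt\lambda)$ for large $\lambda$. This proves the first assertion. The second follows, because the range $|z|>\eta$ contributes an exponentially small amount for each $\eta>0$. For the third, splitting at $|z|=B/\sqrt\lambda$ gives

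$$
S_0\leq\lambda\phi(B/\sqrt\lambda)+\lambda S_2/B^2 .
$$

Here $\phi(B/\sqrt\lambda)=o\{\phi(2B/\sqrt\lambda)\}=o(S_2)$, and $B$ is arbitrary.

Let $z=\operatorname{sgn}(t)\sqrt{2q}$, which is smooth on $\Omega^2$ with $\partial_yz>0$. Set $d_*=q+\phi(z)$, so that property 1 holds. On $U$, uniformly for $\mu$ in compact sets,

$$
\tilde a\,dy=\sqrt{\lambda/2\pi}\,\{1+j_1(\mu)z+j_2(\mu)z^2+O(|z|^3+\lambda^{-1})\}\,dz,
$$

$$
t\,\tilde a\,dy=\sqrt{\lambda/2\pi}\,\{\sqrt{V(\mu)}\,z+k(\mu)z^2+O(|z|^3+|z|\lambda^{-1})\}\,dz,
$$

with smooth coefficients, and $t^2=V(\mu)z^2+O(|z|^3)$. The second component of (4) equals $k/\lambda+O(\lambda^{-3/2})$, so $k=0$. Since $\phi$ is even, (4) and (8) give

$$
T^\circ_U[d_*,\tilde a]=(1,0,V/\lambda)-(S_0+j_2S_2,\,0,\,VS_2)+o(S_2).
$$

For $\tau\in(0,1]$ put

$$
a_*=\tilde a\,\big[1+S_0+\{j_2(y)-\gamma(y)-\tau\}S_2\big].
$$

By (8), both $S_0^2$ and $S_0/\lambda$ are $o(S_2)$. Hence

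$$
(1,0,V/\lambda)-T_U^\circ[d_*,a_*]=S_2\{(\gamma+\tau,0,V)+o(1)\}.
$$

In terms of uncentred moments this says

$$
\mathbf r_*=S_2\big\{(\gamma+\tau)\,\mathbf m(\mu,\gamma+\tau)+o(1)\big\}, \tag{9}
$$

uniformly in $\tau\in(0,1]$ and for $\mu$ in compact sets.

By (7) there are $\tau_n\downarrow0$, with $\tau_1\leq1$, such that $\mathbf m(\mu,\gamma(\mu)+\tau)\in\mathcal C_n$ for $\mu\in I_n$ and $0<\tau\leq\tau_n$. Let $\delta_n>0$ be the minimum of $\Delta_n\{(\gamma+\tau)\mathbf m(\mu,\gamma+\tau)\}$ over $I_n\times[\tau_{n+1},\tau_n]$. Choose $L_n$ so that, for $\lambda\geq L_n$ and all $\tau$:

- the term $o(1)$ in (9) has norm at most $\delta_n/2$ on $I_n$;
- $S_2\delta_n/2\geq e^{-\sqrt\lambda}$;
- $a_*>0$ on $I_{n+1}$.

Finally, let $\tau=\tau(\lambda)\in(0,1]$ be smooth, with values in $[\tau_{n+1},\tau_n]$ on $[L_n,L_{n+1}]$. Property 3 then holds for $\lambda\in[L_n,L_{n+1}]$, and for larger $\lambda$ by monotonicity in $n$. Property 2 is immediate. $\square$

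We next extend this local pair to all of $X$. Limits "at infinity" refer to leaving the compact subsets of $X$.

**Lemma 5.** *There are a positive continuous function $w$ on $X$, and smooth functions $d_0\geq d_*$ and $a_0>0$, with the following properties.*

1. *$d_0=d_*$ on $U$, and $a_0-a_*=O(\lambda^{-\infty})$ uniformly on compact subsets of $\Omega$.*
2. *$\mathbf r_0=\mathbf m-T[d_0,a_0]$ is continuous with values in $\mathcal C_0$, and $\Delta_n(\mathbf r_0)/w\to\infty$ at infinity for every $n$.*
3. *For every compact $J\subset\Omega$ and every $\eta>0$, the pair $(d,a)=(d_0,a_0)$ satisfies*

$$
a(y;\lambda)\,e^{-\lambda d(y;\mu)}\leq C_{J,\eta}\,w(\mu,\lambda)\qquad\text{for }y\in J,\ (\mu,\lambda)\in X,\ |t|\geq\eta. \tag{10}
$$

*Proof.* *Step 1: truncation.* Choose a smooth function $\chi(y,\lambda)$ with values in $[0,1]$, equal to $1$ on $\bigcup_{n\geq1}I_n\times[L_{n+3},\infty)$ and to $0$ outside $\bigcup_{n\geq2}I_n\times[L_{n+1},\infty)$. Then $\chi a_*\geq0$. Put $\mathbf r=\mathbf m-T_U[d_*,\chi a_*]$, a continuous function on $X$.

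Suppose first that $\chi(\cdot,\lambda)$ does not vanish identically on $U_\mu$, and define $k$ by $L_k\leq\lambda<L_{k+1}$. Then $k\geq3$ and $\mu\in I_k$. The difference $\mathbf r-\mathbf r_*$ is the moment vector of a non-negative measure on $U_\mu\setminus I_{k-3}$. Hence

$$
\Delta_{k-3}(\mathbf r)\geq e^{-\sqrt\lambda}. \tag{11}
$$

At all other points $\mathbf r=\mathbf m$, which lies in $\mathcal C_0$ by (7) and the choice of $\Lambda$. If $\mathbf m\notin\mathcal C_n$ at such a point, then (7) shows that $\mu\in I_n$ and that $\lambda$ is bounded away from $0$. Also $\lambda<L_{n+3}$, since $\chi(\mu,\lambda)=0$.

Thus $\mathbf r\in\mathcal C_0$ everywhere and, for each $n$, $\mathbf r\in\mathcal C_n$ outside a compact subset of $X$.

*Step 2: the weight.* Let $w_2$ be positive and continuous on $\Lambda$, with $w_2=e^{-2\sqrt\lambda}$ for $\lambda\geq1$. If $\Lambda=(0,\infty)$, arrange by a diagonal choice that $w_2=o\{\min_{I_n}\Delta_n(\mathbf r)\}$ as $\lambda\to0$, for every $n$. With (11), this gives $\Delta_n(\mathbf r)/w_2\to\infty$ as $\lambda$ leaves the compact subsets of $\Lambda$, locally uniformly in $\mu$.

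Consequently $W_n(\mu)=\inf_\lambda\Delta_n(\mathbf r)/w_2$ is continuous. It is positive everywhere for $n=0$, and outside a compact set for every $n$. Choose a positive continuous $w_1\leq W_0$ that is $o(W_n)$ at the ends of $\Omega$ for every $n$. Then $w=w_1(\mu)w_2(\lambda)$ satisfies

$$
w\leq\Delta_0(\mathbf r),\qquad \Delta_n(\mathbf r)/w\to\infty\ \text{ at infinity, for every }n. \tag{12}
$$

*Step 3: the tails.* Let $G\geq0$ be smooth on $\Omega^2$ with zero set $U$. Take a locally finite cover of $\Omega$ by compact intervals, and let $Q_1,Q_2,\ldots$ be the products of pairs of these intervals. We set $d_0=d_*+RG$, where $R$ is smooth and $R\geq R_i$ on $Q_i$, for positive constants $R_i$ chosen as follows.

On $Q_i\setminus U$ the function $d_*$ is bounded away from zero, while $\chi a_*$ is $O(\sqrt\lambda)$ and vanishes for $\lambda<1$. So on this set

$$
\chi a_*e^{-\lambda d_0}|\mathbf v|\leq C_i\,w\,e^{-R_iG},
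$$

with $C_i$ independent of $R$. Take $R_i$ so large that

$$
C_i\sup_\mu\int \mathbf 1_{Q_i\setminus U}\,e^{-R_iG}\,dy\leq2^{-i-2}.
$$

If $Q_i\cap U=\emptyset$, require also that $C_ie^{-R_iG}\leq1$ and $R_iG\geq\{\log w_1(\mu)\}^2$ on $Q_i$.

For compact $J$, only finitely many $Q_i$ meet both $U$ and $J\times\Omega$. On these, $d_0$ is bounded away from zero when $|t|\geq\eta$. Hence $(d_0,\chi a_*)$ satisfies (10).

The last requirement on $R_i$ also makes $\sup_\mu e^{-\lambda d_0}/w$ locally bounded in $(y,\lambda)$. So there is a smooth function $a_+(y;\lambda)>0$ with

$$
a_+e^{-\lambda d_0}|\mathbf v|\leq\tfrac18e^{-y^2}w\quad\text{everywhere}.
$$

Taking $\mu=y$ shows that $a_+=O(\lambda^{-\infty})$ on compact sets.

Put $a_0=\chi a_*+a_+$. Properties 1 and 3 hold. The bounds above show that the integral $T[d_0,a_0]$ converges locally uniformly and that $|\mathbf r_0-\mathbf r|\leq w/2$. Property 2 now follows from (12). $\square$

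Call a pair of smooth functions $(d,a)$ *admissible* if $d\geq d_0$, $a\geq a_0$, $T[d,a]$ is finite and continuous, and (10) holds for all $J$ and $\eta$. The next lemma adds a prescribed amount of mass near a prescribed point.

**Lemma 6.** *Let $(d,a)$ be admissible, and let $y_0$ be interior to a compact interval $J\subset\Omega$. Let $s\geq0$ be continuous with compact support in $X$, and let $\varepsilon>0$. Then there is an admissible pair $(d+g,a+b)$ such that*

$$
\big|T[d+g,a+b]-T[d,a]-s\,\mathbf v(y_0)\big|\leq\varepsilon w,\qquad \int a\,\big(e^{-\lambda d}-e^{-\lambda(d+g)}\big)|\mathbf v|\,dy\leq\varepsilon w. \tag{13}
$$

*Here $g\geq0$ vanishes near the diagonal and for $y\notin J$, and $b\geq0$ has compact support in $J\times\Lambda$.*

*Proof.* Let $K\subset\Lambda$ be a compact interval whose interior relative to $\Lambda$ contains the projection of the support of $s$. Choose a smooth function $H(\mu)\geq\max_{y\in J}d(y;\mu)$ with $e^{-\lambda H}\leq w$ on $\Omega\times K$.

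The function $se^{\lambda H}$, extended by zero, is the uniform limit of its convolutions in $\mu$ with $\sqrt{\lambda B/\pi}\,e^{-\lambda B\mu^2}$ as $B\to\infty$. Replace such a convolution by a Riemann sum and smooth the coefficients. This gives finitely many functions $D_l=H+B(\mu-x_l)^2$, and smooth functions $c_l(\lambda)\geq0$ supported in $K$, such that

$$
\Big|s-\sum_lc_le^{-\lambda D_l}\Big|\,|\mathbf v(y_0)|\leq\varepsilon w/4 .
$$

The sum is bounded by a multiple of $w$. Shrink $J$ around $y_0$ so that

$$
\max_{y\in J}|\mathbf v(y)-\mathbf v(y_0)|\,\sum_lc_le^{-\lambda D_l}\leq\varepsilon w/4 .
$$

For each $l$, choose $N$ interior points $y_{li}$ of $J$, all these points being distinct. Choose $\eta$ so that their distances from one another and from the ends of $J$ exceed $4\eta$. Let $\kappa_{li}$ be a smooth function with values in $[0,1]$, equal to $1$ near $y_{li}$ and supported within $\eta'\leq\eta$ of it. Let $\xi_{li}$ be a smooth probability density supported in $\{\kappa_{li}=1\}$. Define

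$$
g=\sum_{l,i}\kappa_{li}(y)\,\rho(t/\eta)\,\{D_l(\mu)-d(y;\mu)\},\qquad b=\frac1N\sum_{l,i}c_l(\lambda)\,\xi_{li}(y).
$$

If $|\mu-y_{li}|\geq2\eta$, then $d+g=D_l(\mu)$ on the support of $\xi_{li}$. For each $\mu$ this condition fails for at most one pair $(l,i)$, and it never fails for $\mu\notin J$. The exceptional term causes an error of at most $C/N$, confined to $J\times K$, with $C$ independent of $N$, $\eta$ and $\eta'$. Since $w$ is bounded below on $J\times K$, we may fix $N$ so large that

$$
|T[d+g,b]-s\,\mathbf v(y_0)|\leq3\varepsilon w/4 .
$$

With $N$ and $\eta$ fixed, note that $g$ vanishes for $|t|\leq\eta/2$. By (10), the integral in (13) is therefore at most $C'\eta'w$, with $C'$ independent of $\eta'$. Taking $C'\eta'\leq\varepsilon/4$ proves both inequalities in (13).

Finally, $be^{-\lambda(d+g)}$ is bounded by a multiple of $w$, and all changes occur for $y$ in a compact set. So the new pair is admissible. $\square$

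*Proof of Theorem 3.* Let $X_n$ be compact sets increasing to $X$. Starting from Lemma 5, we construct admissible pairs $(d_n,a_n)$ such that $\mathbf r_n=\mathbf m-T[d_n,a_n]$ takes values in $\mathcal C_n$ and $|\mathbf r_n-\mathbf r_0|/w$ is bounded.

Suppose that $(d_n,a_n)$ is given. By Lemma 5, $\mathbf r_n\in\mathcal C_{n+1}$ outside a compact set. Let $\zeta:X\to[0,1]$ be continuous with compact support, and equal to $1$ on this set and on $X_n$. Take $\mathbf u\in\mathcal C_{n+1}$ so small that $|\mathbf u|\leq2^{-n}$ and $\mathbf r_n-\mathbf u\in\mathcal C_n$ on the support of $\zeta$. Put

$$
\mathbf r'=(1-\zeta)\mathbf r_n+\zeta\mathbf u .
$$

Then $\mathbf r'$ takes values in $\mathcal C_{n+1}$. The continuous positive function $\Delta_{n+1}(\mathbf r')/w$ tends to infinity at infinity, so its infimum is positive.

Each point of $\mathcal C_n$ is interior to a cone spanned by three independent vectors of $\mathcal C_n$. Each of these vectors is a finite positive combination of vectors $\mathbf v(y)$ with $y\notin I_n$. A partition of unity therefore gives a finite representation

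$$
\mathbf r_n-\mathbf r'=\zeta\,(\mathbf r_n-\mathbf u)=\sum_is_i\,\mathbf v(y_i),\qquad y_i\in\Omega\setminus I_n,
$$

with continuous compactly supported functions $s_i\geq0$.

Apply Lemma 6 to these terms in succession, using intervals $J$ disjoint from $I_n$, and call the result $(d_{n+1},a_{n+1})$. We can make $\sup|\mathbf r_{n+1}-\mathbf r'|/w$ as small as we wish. Writing $p_n=a_ne^{-\lambda d_n}$, we may thus arrange that

$$
\mathbf r_{n+1}\in\mathcal C_{n+1}\ \text{on }X,\qquad|\mathbf r_{n+1}|\leq2^{1-n}\ \text{on }X_n,\qquad\int(p_n-p_{n+1})^+|\mathbf v|\,dy\leq2^{-n}w .
$$

This completes the induction.

For $y\in I_n$ neither function changes after stage $n$. Hence $d=\lim d_n$ and $a=\lim a_n$ are smooth, and $a>0$. We have $d\geq d_*$, with equality near the diagonal, so $d$ is a regular unit deviance with the stated properties. For $y$ in a compact set and $\lambda$ large we have $a=a_0$, which gives $a-\tilde a=O(\lambda^{-\infty})$.

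Fix $(\mu,\lambda)$. The integrals $\int(1+y^2)p_n\,dy$ converge, and the negative parts of the increments $p_{n+1}-p_n$ are summable in $L^1\{(1+y^2)dy\}$. The positive parts are therefore summable too. So $p_n\to ae^{-\lambda d}$ in this space, and $\mathbf r_n\to0$ yields (2).

It remains to prove concentration. Let $\mu$ range over a compact set and let $\eta$ be small. The part of $T[d,a]$ coming from $|t|\leq\eta$ equals

$$
T_U[d_*,a_*]+O(\lambda^{-\infty})=\mathbf m+O(\lambda^{-\infty}).
$$

By (2), the remaining part is $O(\lambda^{-\infty})$. $\square$

### 3.4 Construction of Models Close to the Quasi-Deviance

The preceding construction changes $q$ considerably away from the diagonal. We now give a construction in which the change is uniformly small.

**Theorem 7.** *Let $V$ be of bounded type, let $r\in\mathbb N$, and let $\varepsilon>0$. There are $\lambda_0>0$ and a concentrated DM on $\mathbb R$, with index set $[\lambda_0,\infty)$ and exact variance function $V$, such that:*

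1. *The unit deviance $d$ is smooth and regular. The difference $d-q$ is flat and not identically zero, and its derivatives of orders $0,\ldots,r$ are bounded by $\varepsilon$ on $\mathbb R^2$.*
2. *The normalising function $a$ is positive, continuous, and smooth in $y$. It satisfies $a-\tilde a=O(\lambda^{-\infty})$ uniformly on $\mathbb R$.*

As in Labouriau (2020), we add cosines to the normalising function. At a high frequency such a term is almost invisible to the kernel, and so is a similar term added to the deviance. Their product, however, has a non-zero average, which we use to correct all three equations in (2). The scheme of alternating smoothing with ever faster oscillations is borrowed from Nash (1954, 1956).

There is a continuous rapidly decreasing function $\psi$ on $[1,\infty)$ with integral $1$ and all moments of positive integer order equal to $0$ (Stein, 1970, Chapter VI, §3.2, Lemma 1). Let $\xi$ be a smooth probability density supported in $[1,2]$, and put

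$$
\psi_0(x)=\int_1^\infty\psi(s)\,\xi(x/s)\,\frac{ds}{s},\qquad\psi_j=\frac{(-1)^j}{j!}\,\psi_0^{(j)}\quad(j=1,2).
$$

These are Schwartz functions supported in $[1,\infty)$, and

$$
\int x^n\psi_j(x)\,dx=\delta_{nj},\qquad n\geq0 . \tag{14}
$$

*Proof of Theorem 7.* *Step 1: the deviance.* We use a large number $N_1$, and exponents $s_k$ with $s_1\geq200$ and $s_k\leq s_{k+1}\leq s_k+1$. They will be chosen in Step 5. Put

$$
\lambda_0=N_1^2,\qquad N_{k+1}=N_k^{3/2},\qquad h_k=N_k^{-5/4},\qquad\epsilon_k=N_k^{-9s_k/10}.
$$

No constant below depends on $k$, on $N_1$ or on the exponents. At stage $k$, a quantity is *negligible* if it is bounded by $C_mN_k^{-m}$ for every $m$, uniformly in $\mu$ and $\lambda$. Define

$$
f_k=\epsilon_k\sum_{j=0}^2\cos\{(j+1)N_{k+1}y\}\,\psi_j(t/h_k),\qquad d_k=q+\sum_{i<k}f_i .
$$

The function $f_k$ vanishes for $|t|\leq h_k$, and its derivatives of order $m$ are bounded by $C_m\epsilon_kN_{k+1}^m$. Hence, for $N_1$ large,

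$$
d_k\geq ct^2,\qquad|\nabla d_k|\leq C|t|,\qquad|\partial^md_k|\leq C_m(1+|t|)N_k^{m-2}\quad(m\geq2).
$$

Here $\partial^m$ is any derivative of order $m$ in $(y,\mu)$. The chain rule then gives

$$
|\partial^m(t^ie^{-\lambda d_k})|\leq C_m\max(N_k,\sqrt\lambda)^m\,e^{-c\lambda t^2/2},\qquad i=0,1,2. \tag{15}
$$

*Step 2: the induction hypothesis.* We construct $a_k=\tilde a+\sum_{i<k}b_i$, where each $b_i$ is continuous, smooth in $y$, and satisfies

$$
b_i=0\ \text{ for }\lambda\geq2N_i^2,\qquad|\partial_y^mb_i|\leq C_mN_i^{6-s_i/10}N_{i+1}^m . \tag{16}
$$

The error $\mathbf e_k=(1,0,V/\lambda)-T^\circ[d_k,a_k]$ is to satisfy

$$
|\mathbf e_k|\leq N_k^{-s_k}\qquad\text{on }\mathbb R\times[\lambda_0,\infty). \tag{17}
$$

Condition (16) for $i<k$ implies $|\partial_y^ma_k|\leq C_m\sqrt\lambda\,N_k^m$. It also implies that

$$
\mathbf e_k\ \text{is negligible for }\lambda\geq N_k^2. \tag{18}
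$$

For $k=1$ this is Lemma 1. For $k>1$ and $\lambda\geq N_k^2$, we have $a_k=\tilde a$, and $d_k=q$ for $|t|\leq h_{k-1}$. Since $\lambda h_{k-1}^2\geq N_k^{1/3}$, Lemma 1 again gives (18).

*Step 3: the correction.* Assume (17), and assume (16) for $i<k$. Write $N=N_k$ and $h=h_k$. By (15), $|\partial_\mu^m\mathbf e_k|\leq C_mN^m$ for $\lambda\leq2N^2$. Define

$$
\mathbf g=(g_0,g_1,g_2)=\Big\{1-\rho\Big(\frac{\lambda}{2N^2}\Big)\Big\}\int\mathbf e_k(\mu+N^{-9/8}x,\lambda)\,\psi_0(x)\,dx .
$$

Taylor's formula, (14) and (18) show that $\mathbf g-\mathbf e_k$ is negligible. Placing the derivatives on $\psi_0$ and using (17) gives $|\partial_\mu^m\mathbf g|\leq C_mN^{-s_k+9m/8}$.

With primes denoting derivatives in the first argument, put

$$
u_2=g_2,\qquad u_1=g_1-u_2',\qquad u_0=g_0-u_1'-\tfrac12u_2''+\frac{\lambda u_2}{2V}. \tag{19}
$$

Then

$$
|u_j^{(m)}|\leq C_mN^{-s_k+9/4+9m/8}. \tag{20}
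$$

Define

$$
b_k(y;\lambda)=-\frac{2}{\lambda\epsilon_k}\sum_{j=0}^2h^{-j-1}u_j(y,\lambda)\cos\{(j+1)N_{k+1}y\}.
$$

Since $h^{-3}N^{9/4}=N^6$, this function satisfies (16). The constants obtained depend only on $V$ and $\psi_0$, so they do not grow during the induction.

*Step 4: the new error.* By (18) at stage $k+1$, we need only consider $\lambda\leq N_{k+1}^2=N^3$. Expanding $e^{-\lambda f_k}$ gives

$$
\mathbf e_k-\mathbf e_{k+1}=\int(1,t,t^2)\,e^{-\lambda d_k}\,\{b_k-\lambda f_ka_k-\lambda f_kb_k\}\,dy+O(N^6\epsilon_k^2). \tag{21}
$$

Repeated integration by parts shows that $\int\cos(lN^{3/2}y)F(y)\,dy$ is negligible whenever $l\geq1$ and $\|F^{(m)}\|_{L^1}\leq C_mN^{C+11m/8}$ for all $m$.

By (15) and (20), this disposes of the term $b_k$. It also disposes of the term $\lambda f_ka_k$ when $\lambda\leq N^{11/4}$. When $\lambda>N^{11/4}$, that term is negligible because $f_k$ vanishes for $|t|\leq h$ and $\lambda h^2\geq N^{1/4}$.

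For the last term, the product formula for cosines gives

$$
-\lambda f_kb_k=\sum_{j=0}^2h^{-j-1}u_j(y,\lambda)\,\psi_j(t/h)+\cdots .
$$

Each omitted term has a factor $\cos(lN^{3/2}y)$ with $1\leq l\leq6$, and its contribution is negligible by the same criterion.

Put $F_{ij}(t)=t^ie^{-\lambda d_k(\mu+t;\mu)}u_j(\mu+t,\lambda)$. It vanishes unless $\lambda\leq2N^2$, so $|F_{ij}^{(m)}|\leq C_mN^{9m/8}$. By Taylor's formula and (14),

$$
h^{-j-1}\int F_{ij}(t)\,\psi_j(t/h)\,dt=F_{ij}^{(j)}(0)/j!+\text{a negligible term}.
$$

Since $e^{-\lambda d_k}=1-\lambda t^2/(2V)+O(t^3)$ at $t=0$, the sums over $j$, for $i=0,1,2$, are

$$
u_0+u_1'+\tfrac12u_2''-\frac{\lambda u_2}{2V},\qquad u_1+u_2',\qquad u_2 .
$$

By (19) these are $g_0$, $g_1$ and $g_2$. The integral in (21) is therefore $\mathbf e_k$ up to a negligible term. We have proved that

$$
|\mathbf e_{k+1}|\leq R(N_k)+CN_k^{6-9s_k/5},\qquad R(N)=\inf_mC_mN^{-m}. \tag{22}
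$$

The function $R$ does not depend on $k$, on $N_1$ or on the exponents. Enlarging the $C_m$, we also have $|\mathbf e_1|\leq R(N_1)$.

*Step 5: the parameters.* Take $s_1=200+2r$. Take $N_1$ so large that $R(N)\leq\frac12N^{-3s_1/2}$ for all $N\geq N_1$. Put $s_{k+1}=s_k+1$ if

$$
R(N)\leq\tfrac12N^{-3(s_k+1)/2}\quad\text{for all }N\geq N_k,
$$

and put $s_{k+1}=s_k$ otherwise. Since $R$ decreases faster than every power, $s_k\to\infty$. For $N_1$ large, each term on the right of (22) is at most $\frac12N_{k+1}^{-s_{k+1}}$. Hence (17) holds for every $k$.

Because $s_k\to\infty$, the series $\sum f_k$ converges uniformly with all its derivatives. Its sum is flat, since each term vanishes near the diagonal. Its derivatives of orders up to $r$ are at most $C_r/N_1$, which is less than $\varepsilon$ for $N_1$ large. The sum is not identically zero, since for fixed $t$ it is a trigonometric series in $y$ with distinct frequencies. Thus $d=q+\sum f_k$ satisfies $d\geq ct^2$ and has property 1.

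By (16), $\sum b_k$ converges uniformly with all its derivatives in $y$. It is bounded by $C/N_1$. It is also $O(\lambda^{-\infty})$, since only terms with $2N_k^2>\lambda$ contribute. By (3), $a=\tilde a+\sum b_k$ is therefore positive for $N_1$ large, and it has property 2.

Dominated convergence and (17) give (2). Concentration follows from $d\geq ct^2$ and $a\leq C\sqrt\lambda$. $\square$

**Corollary 8.** *The models of Theorems 3 and 7 are not EDMs. If $3V''-2V'^2/V$ is not constant, they are not PDMs either, and hence they are non-standard.*

*Proof.* In both theorems $\partial_\mu^2d(\mu;\mu)=1/V(\mu)$ and $d\neq q$, so $d$ is not of exponential form. In a PDM the ratio $a(y;\lambda)/a(y';\lambda)$ does not depend on $\lambda$. Since $a$ has the expansion (3), this forces $A_1(y)=A_1(y')$ for all $y$ and $y'$. $\square$

## 4 Discussion and Examples

On an unbounded interval, Theorems 2 and 3 together determine the exact variance functions of concentrated regular DMs. With smooth deviances they are precisely the smooth positive functions. With analytic deviances they are only the variance functions of EDMs. The classical restrictions on $V$ are thus a consequence of analyticity of the deviance.

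**The Tweedie gap.** Let $V(\mu)=\mu^p$ on $(0,\infty)$, with $0<p<1$. Theorem 3 gives a regular DM with smooth positive densities and

$$
E(Y)=\mu,\qquad\operatorname{Var}(Y)=\mu^p/\lambda,\qquad\text{for all }\mu>0,\ \lambda>0 .
$$

Here $A_1=p(p-3)\mu^{p-2}/24$, so the model is non-standard. By Theorem 2, no concentrated model with an analytic regular deviance has these moments.

**Continuous proportions.** On $(0,1)$, the quasi-binomial function $V(\mu)=\mu(1-\mu)$ satisfies (6) for every $\lambda_1>1$. The function $V(\mu)=\mu^2(1-\mu)^2$, used by Wedderburn (1974) for leaf blotch data, satisfies it for every $\lambda_1>1/4$. In both cases $A_1$ is not constant. Each is therefore the exact variance function of an NSDM with index set $[\lambda_1,\infty)$.

**An exact version of extended quasi-likelihood.** Let $V$ be of bounded type, for instance $V(\mu)=2+\sin\mu$. Any smooth positive function on a compact range of means extends to such a function. Apply Theorem 7 with $r=2$ and $\varepsilon<\inf(1/V)$. Then $\partial_y^2d>0$ and $\partial_y\partial_\mu d<0$, so the deviance is convex in $y$ and the model has monotone likelihood ratio. Its density is

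$$
\sqrt{\frac{\lambda}{2\pi V(y)}}\,\{1+O(\lambda^{-1})\}\,e^{-\lambda d(y;\mu)},
$$

where the factor in braces does not involve $\mu$. The formula of Nelder and Pregibon (1987) is obtained by omitting that factor and replacing $d$ by $q$. The two small corrections make the total mass, the mean and the variance exact at the same time.

Monotone likelihood ratio cannot be required in Theorem 3. If $\Omega=\Lambda=(0,\infty)$, it would make $E(Y^2)=\mu^2+V(\mu)/\lambda$ non-decreasing in $\mu$ for every $\lambda>0$. Letting $\lambda\to0$ shows that $V$ would have to be non-decreasing.

The results have three limitations. The models are defined by limiting processes, and we have no closed form for them. They are absolutely continuous, so they do not address responses restricted to the integers. Finally, we do not know whether concentration can be omitted from the analytic part of Theorem 2.
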